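\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ed}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ula}{\underline{\lambda}}
\newcommand{\uxi}{\underline{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\umin}{u_{\min}}

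\title{On Admissible Strategies for Fixed-Budget Best-Arm Identification\\
in Parametric and Non-Parametric Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed budget, there is in general no best-arm identification strategy whose error exponent is
the largest on all bandit problems. One may still ask for an admissible strategy, that is, one that
cannot be improved on some problem without a loss on another. Uniform sampling was known to be admissible for
two Gaussian or two Bernoulli arms, and inadmissible for $K \geq 3$ Gaussian arms.
We settle the question for every $K$, for every canonical one-parameter exponential family, and for every
convex model stable under exponential tilting, such as the model $\cP[0,1]$ of all distributions on
$[0,1]$. (In convex models, improvements on degenerate problems, e.g., with a constant arm, are disregarded.)
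For $K=2$, uniform sampling is always admissible. For $K \geq 3$, an explicit tail condition gives a dichotomy:
either every static design is beaten on all non-degenerate problems by a single adaptive strategy, or every
static design is admissible. Bernoulli rewards and $\cP[0,1]$ are in the first case. Poisson and exponential rewards, and
bounded rewards of unknown range, are in the second one. For rewards of unknown range we also exhibit, for every $K$, an
infinite-dimensional family of admissible adaptive strategies, together with their exact exponents.
\end{abstract}

\section{Introduction and brief literature review}
\label{sec:intro}

A model is a set $\cD$ of probability distributions on $\R$. A bandit problem in $\cD$ is a tuple
$\unu = (\nu_1,\ldots,\nu_K) \in \cD^K$ whose expectations $\mu_a = \Ed(\nu_a)$ have a unique maximizer
$a^\star(\unu)$, which we abbreviate to $\star$. For each budget $T$, a strategy chooses arms
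$A_1,\ldots,A_T$, on the basis of the past and possibly at random. It sees a reward $Y_t \sim \nu_{A_t}$ after each
choice, and finally names an arm $I_T$. We write $N_a(t)$ for the number of pulls of arm $a$ up to step $t$, and
$N_a = N_a(T)$. The quality of the strategy on $\unu$ is its error exponent
\[
\cE(\unu) = \liminf_{T \to +\infty} \, - \frac{1}{T} \ln \P_{\unu}\bigl( I_T \neq a^\star(\unu) \bigr)\,.
\]
The terms ``upper bound'' and ``lower bound'' will refer to the probability of error.

\paragraph{Optimality with a fixed budget.}
In the fixed-confidence setting, one strategy is asymptotically optimal on all problems of an exponential family
\citep{GK16}. With a fixed budget this fails \citep{Deg23,Gol26}: the functions $\cE$ are only partially ordered, and
there is no largest one. Instance-wise optimality then means being a maximal element, which \citet{IQW25} call
large-deviation admissibility. An admissible strategy comes with matching bounds on each problem, since any strategy
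that meets its upper bound everywhere has exactly the same exponents. The first strategy to examine is uniform
sampling. Whether it can be beaten on all problems at once is the second open problem of \citet{Qin22}.

\paragraph{Earlier approaches.}
\emph{A first line of work} gives instance-dependent bounds that do not match. \citet{ABM10} analyze successive rejects
in terms of gaps, and \citet{CL16} show that a factor $\ln K$ is unavoidable on some problems. \citet{BGS23}, whose
article is our starting point, replace gaps by a Chernoff-type information $\cL$ and thereby cover exponential families
and non-parametric models. They point out that no strategy with matching bounds was available, even for exponential families.
\emph{A second line} optimizes the worst case of a normalized exponent \citep{KTH22,KK26}, or compares a strategy to the best
static design for the problem at hand \citep{Deg23,Gol26,LW26}.
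\emph{A third line} studies admissibility. Uniform sampling is admissible for two Gaussian arms with a common known variance
\citep{KCG16} and for two Bernoulli arms \citep{WAP24}. For $K \geq 3$ Gaussian arms with a common variance, it is
beaten on all problems by batched elimination \citep{IQW25}. We know of no strategy previously shown to be admissible, with
positive exponents, for $K \geq 3$.

\paragraph{Content and outline of this article.}
The results of the third line suggest that the answer depends only on whether $K \geq 3$. We show that it also depends on
the tails of the model, and we determine exactly how. Section~\ref{sec:overview} states the results.
Section~\ref{sec:UB} builds a strategy that beats a given static design everywhere, under a margin condition.
Section~\ref{sec:LB} proves the lower bounds. The main ones use environments that change in mid-course, at a time that depends on the
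pulls of the strategy.

\section{Overview of the results and comparison with the literature}
\label{sec:overview}

\subsection{The models and the key quantities}
\label{sec:quantities}

Let $\phi_\nu(\theta) = \ln \int e^{\theta y} \,\mathrm{d}\nu(y)$, and let $m(\nu)$ and $M(\nu)$ be the lower and upper ends
of the support of $\nu$. We assume throughout that for each $\nu \in \cD$ the interval
$\Theta_\nu = \{\phi_\nu < +\infty\}$ is open, and that $\cD$ contains the \emph{tilts} $\nu^\theta$, given by
$\mathrm{d}\nu^\theta/\mathrm{d}\nu(y) = e^{\theta y - \phi_\nu(\theta)}$ for $\theta \in \Theta_\nu$. We also assume that
$\cD$ is not made only of Dirac masses. Two kinds of models are central.
\begin{itemize}
\item An \emph{exponential model} is the set of tilts of one distribution. These are the regular canonical one-parameter
exponential families.
\item A \emph{convex model} is one that is also stable under finite mixtures. An example is the set $\cP(J)$ of all distributions whose support
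is a compact subset of an interval $J$. In $\cP[0,1]$ the range of the rewards is known, while in $\cP(\R)$ it is bounded but unknown.
\end{itemize}
The one-sided Cram\'er transforms of $\nu$ are
\[
\cL^-_\nu(x) = \sup_{\theta \leq 0} \bigl\{ \theta x - \phi_\nu(\theta) \bigr\}
\qquad \text{and} \qquad
\cL^+_\nu(x) = \sup_{\theta \geq 0} \bigl\{ \theta x - \phi_\nu(\theta) \bigr\}\,.
\]
For weights $p,q > 0$, we set
\begin{equation}
\label{eq:L}
\cL_{p,q}(\nu,\nu') = \min_{x \in \R} \bigl\{ p\,\cL^-_\nu(x) + q\,\cL^+_{\nu'}(x) \bigr\}
= \sup_{h \geq 0} \bigl\{ - p\,\phi_\nu(-h/p) - q\,\phi_{\nu'}(h/q) \bigr\}\,.
\end{equation}
This quantity is positive if and only if $\Ed(\nu) > \Ed(\nu')$. In $\cP[0,1]$ and in exponential models, $\cL_{1,1}(\nu,\nu')$ is
the information $\cL(\nu',\nu)$ of \citet{BGS23}.

Let $u$ be a probability vector with $\umin = \min_a u_a > 0$. The \emph{static design} $u$ pulls each arm $a$ exactly
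$u_a T + O(1)$ times and recommends the largest average, with ties broken at random. Its exponent is
\begin{equation}
\label{eq:Gamma}
\Gamma_u(\unu) = \min_{j \neq \star} \, \cL_{u_\star,u_j}(\nu_\star,\nu_j)\,,
\end{equation}
a formula due to \citet{GJ04}. Appendix~\ref{app:L} justifies \eqref{eq:L} and \eqref{eq:Gamma}.
Uniform sampling is the case $u_a = 1/K$.

\begin{definition}
\label{def:adm}
A problem $\unu$ is \emph{non-degenerate} if no $\nu_a$ is a Dirac mass, if $M(\nu_j) \neq m(\nu_\star)$ for all $j \neq \star$,
and if $M(\nu_j) > m(\nu_\star)$ for some $j \neq \star$. A strategy is \emph{admissible} if every strategy whose exponent is at
least as large on all problems has the same exponent on all non-degenerate problems.
\end{definition}

In an exponential model all problems are non-degenerate, and we recover the definition of \citet{IQW25}. In other models we
set aside three cases: constant arms; supports that touch at one point, where the exponent may depend on the tie-breaking rule;
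and problems on which static designs never err.

\subsection{Overview of the results}

\begin{definition}
\label{def:tame}
A convex model is \emph{tame} if $\sup_{\nu \in \cD} M(\nu) < +\infty$. For an exponential model, fix $\nu \in \cD$ and let
$\psi(\theta) = \phi_\nu(\theta) - \theta\,\Ed(\nu) \in [0,+\infty]$. The model is \emph{tame} if
\begin{equation}
\label{eq:doubling}
\psi \text{ is finite on } [0,+\infty) \qquad \text{and} \qquad
\limsup_{\theta \to +\infty} \frac{\psi(2\theta)}{\min\bigl\{ \psi(\theta), \, \psi(-\theta) \bigr\}} < +\infty\,.
\end{equation}
\end{definition}

Our proofs work for any choice of $\nu$, so that \eqref{eq:doubling} does not depend on this choice. The main result is the following classification.

\begin{theorem}
\label{th:main}
Let $\cD$ be an exponential model or a convex model.
\begin{itemize}
\item[(a)] If $K \geq 3$ and $\cD$ is tame, then for every $u$ there is a strategy with $\cE \geq \Gamma_u$ on all problems and
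$\cE > \Gamma_u$ on all non-degenerate problems.
\item[(b)] If $K \geq 2$ and $\cD$ is not tame, then every static design is admissible.
\item[(c)] If $K = 2$, then uniform sampling is admissible.
\end{itemize}
In particular, uniform sampling is inadmissible if and only if $K \geq 3$ and $\cD$ is tame.
\end{theorem}

Part~(a) follows from Theorem~\ref{th:UB} and Lemma~\ref{lem:margin}, part~(b) from Theorem~\ref{th:LB} and
Lemma~\ref{lem:hide}, and part~(c) is Theorem~\ref{th:two}. The conclusion of (b) also holds for the model of all Gaussian
distributions, which is neither exponential nor convex.

Condition~\eqref{eq:doubling} holds for Gaussian rewards with a known variance and for all families that are bounded above.
It fails for all families that are bounded below and unbounded above, since then $\psi(-\theta) = O(\theta)$ while
$\psi(\theta)/\theta \to +\infty$. Table~\ref{tab} lists the usual models. The answer is not symmetric in the sign of the rewards:
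with three Poisson arms, uniform sampling is admissible for finding the largest mean and inadmissible for finding the smallest one.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Model & $K=2$ & $K \geq 3$ \\
\hline
Gaussian, common known variance & admissible$^{\dagger}$ & inadmissible$^{\dagger}$ \\
Bernoulli & admissible$^{\dagger}$ & inadmissible \\
$\cP[0,1]$ & admissible & inadmissible \\
Poisson, geometric, exponential, gamma with known shape & admissible & admissible \\
Gaussian, unknown variances & admissible & admissible \\
$\cP(\R)$ and $\cP\bigl([0,+\infty)\bigr)$ & admissible & admissible \\
\hline
\end{tabular}
\caption{Status of uniform sampling. Daggers mark the earlier results recalled in Section~\ref{sec:intro}.}
\label{tab}
\end{table}

Our second result shows that admissible strategies need not be static. Fix $G \geq 1$ and a continuous function $g : \R \to [1,G]$.
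The \emph{$g$--charging strategy} charges $g(Y_t)$ to arm $A_t$ at each step. It always pulls an arm with the smallest total charge,
and it recommends the largest average reward. Define
\begin{equation}
\label{eq:Gammag}
w_a(\ula) = \frac{\bigl(\int g \,\mathrm{d}\lambda_a\bigr)^{-1}}{\sum_b \bigl(\int g \,\mathrm{d}\lambda_b\bigr)^{-1}}
\qquad \text{and} \qquad
\Gamma^g(\unu) = \inf_{\ula} \, \sum_{a=1}^K w_a(\ula) \, \KL(\lambda_a,\nu_a)\,,
\end{equation}
where the infimum is over the $\ula \in \cP(\R)^K$ such that $\Ed(\lambda_j) \geq \Ed(\lambda_{a^\star(\unu)})$ for some $j \neq a^\star(\unu)$.

\begin{theorem}
\label{th:charge}
In $\cP(\R)$, for every $K \geq 2$ and every such $g$, the $g$--charging strategy is admissible, and its exponent equals
$\Gamma^g$ on all non-degenerate problems.
\end{theorem}

For example, let $g = G$ on $(-\infty,0]$ and $g = 1$ on $[1,+\infty)$. If two arms are supported in $[1,2]$ and the others in $[-1,0]$,
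then $\Gamma^g$ is $K/\bigl(2+(K-2)/G\bigr)$ times the exponent of uniform sampling. This factor tends to $K/2$ as $G \to +\infty$.

\subsection{Comparison with existing bounds}

\paragraph{The bounds of \citet{BGS23}.}
Their strongest lower bounds assume that the strategy obeys constraints on its sampling frequencies, and they differ from
their upper bound, in particular by a factor of order $\ln K$. Our lower bounds assume a performance guarantee instead, and leave no gap.
For instance, in a non-tame model, a strategy such that
$\cE(\unu) \geq \min_{j \neq \star} \cL_{1,1}(\nu_\star,\nu_j)/K$ for all $\unu$ achieves equality for all non-degenerate $\unu$.

\paragraph{The Gaussian result of \citet{IQW25}.}
Part~(a) extends their conclusion to all static designs and to all tame models. Their strategies drop the empirically worst arm at a date fixed in
advance, whereas in ours the date depends on the observed averages. Part~(b) shows that their conclusion is false in the other exponential
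and convex models, and the same goes for Gaussian arms with unknown variances.

\paragraph{The static oracle.}
\citet{Gol26} shows that in any exponential model with $K \geq 3$, a guarantee $\cE \geq \alpha \sup_u \Gamma_u$ on all problems
requires $\alpha \leq (1 + \ln(K)/8)^{-1}$. For non-tame models, for Bernoulli rewards and for $\cP[0,1]$,
Corollary~\ref{cor:oracle} places the best $\alpha$ between $1/K$ and $1/(K-1)$.

\subsection{Discussion of what remains open}

The improvement in Theorem~\ref{th:main}(a) is strict on each non-degenerate problem, but we do not claim that it is by a
uniform factor, nor that the improving strategy is itself admissible. We exhibit no admissible strategy for tame models with $K \geq 3$.
For models that are neither exponential nor convex, we only have the two sufficient conditions of
Definitions~\ref{def:margin} and~\ref{def:hide}.

\section{Upper bound: beating a static design on all problems}
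\label{sec:UB}

\subsection{General analysis}

The plan is to follow the static design and to stop sampling an arm once two other arms are clearly above it. This is close in spirit to the
curtailed procedures of \citet{BK82} and to the batched eliminations of \citet{IQW25}. The following condition makes an early stop safe.
Let $\cM$ be the open interval with ends $\inf_{\nu \in \cD} \Ed(\nu)$ and $\sup_{\nu \in \cD} \Ed(\nu)$.

\begin{definition}
\label{def:margin}
A model \emph{leaves a margin} if for all $p,q > 0$ and all $y < x$ in $\cM$, there is $\rho \in (0,1)$ such that
\begin{equation}
\label{eq:margin}
\forall \nu,\nu' \in \cD, \qquad \cL_{p,q}(\nu,\nu') \leq \rho \, \bigl( p\,\cL^-_\nu(y) + 2q\,\cL^+_{\nu'}(x) \bigr)\,.
\end{equation}
\end{definition}

Enumerate the pairs of rational numbers $y < x$ in $\cM$ as $(y_i,x_i)_{i \geq 1}$. Choose $r_i \in (0,1)$ such that \eqref{eq:margin} holds for
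$(y_i,x_i)$ with $\rho = r_i^2$, for all weights $(p,q) = (u_a,u_b)$. In $\cP[0,1]$ one may take
$r_i^2 = \max\bigl\{ 1/2, \, (1-x_i)/(1-y_i) \bigr\}$. Let $n_a(s) = \lceil u_a s \rceil$, and let $X_a(s)$ be the average of the first
$n_a(s)$ rewards of arm $a$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textsc{Algorithm: curtailed static design}

\smallskip
\textbf{Parameters:} budget $T$, proportions $u$, triples $(y_i,x_i,r_i)_{i \leq T}$.

\textbf{Initialization:} all arms are active.

\textbf{For each round} $s = 1,2,\ldots$, as long as the budget allows the round to be completed:
\begin{enumerate}
\item Bring the number of pulls of each active arm $a$ to $n_a(s)$.
\item If no arm has been dropped yet, look for $i \leq T$ and three distinct arms $c,j,k$ such that
\[
s \geq r_i T\,, \qquad X_c(s) \leq y_i\,, \qquad X_j(s) \geq x_i\,, \qquad X_k(s) \geq x_i\,.
\]
If there are any, drop one such arm $c$.
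\end{enumerate}
\textbf{Output:} an active arm maximizing $X_a(S)$, where $S$ is the last completed round. Leftover pulls are ignored.
}}
\end{center}

\begin{theorem}
\label{th:UB}
Let $K \geq 3$ and let $\cD$ leave a margin. The curtailed static design satisfies $\cE \geq \Gamma_u$ on all problems, and
$\cE > \Gamma_u$ on all non-degenerate problems.
\end{theorem}

\begin{proof}[Proof sketch]
Dropping the best arm requires deviations of three arms. Averaging \eqref{eq:margin} over the two arms $j$ and $k$ shows that the exponent of this event
is at least $\Gamma_u$. On the other hand, when the static design errs in the most likely way, the best arm and one rival meet at a level
that lies strictly above the expectations of the remaining arms. In that situation an arm is dropped, and the final comparison uses more samples.
Appendix~\ref{app:UB} gives the full proof.
\end{proof}

\subsection{Models that leave a margin}

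\begin{lemma}
\label{lem:margin}
Every model whose expectations are bounded above leaves a margin, and so does every tame exponential model.
\end{lemma}

\begin{proof}[Proof of the first claim]
Let $M \geq x$ be such that $\Ed(\nu) \leq M$. The function $\cL^-_\nu$ is convex and vanishes at $M$. Therefore,
\begin{equation}
\label{eq:bounded}
\cL_{p,q}(\nu,\nu') \leq p\,\cL^-_\nu(x) + q\,\cL^+_{\nu'}(x) \leq \frac{M-x}{M-y} \, p\,\cL^-_\nu(y) + q\,\cL^+_{\nu'}(x)\,,
\end{equation}
which gives \eqref{eq:margin} with $\rho = \max\{1/2,\,(M-x)/(M-y)\}$. The second claim is proved in Appendix~\ref{app:margin}.
\end{proof}

\section{Lower bounds}
\label{sec:LB}

We say that an event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $T \to +\infty$.

\subsection{Common tool: a change of measure along trajectories}

An \emph{environment} $\Q$ is given by finite sets $F_1,\ldots,F_K \subset \cD$ that do not depend on $T$, and by a rule that selects at each
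step a distribution $f_t \in F_{A_t}$, as a function of $T$, of the past and of $A_t$. The reward $Y_t$ is then drawn from $f_t$. A bandit problem is a
special case. For a problem $\uxi$ such that $\KL(f,\xi_a) < +\infty$ for all $a$ and all $f \in F_a$, define the random cost
\[
\Lambda_T(\uxi) = \frac{1}{T} \sum_{t=1}^T \KL(f_t,\xi_{A_t})\,.
\]
The next lemma is the argument of \citet{LR85}, applied to environments.

\begin{lemma}
\label{lem:com}
If $\gamma < \cE(\uxi)$, then $\Q\bigl( I_T \neq a^\star(\uxi) \text{ and } \Lambda_T(\uxi) \leq \gamma \bigr) \to 0$.
\end{lemma}

\begin{proof}
Generate the rewards from independent i.i.d.\ sequences, one for each pair $(a,f)$ with $f \in F_a$. The log-likelihood ratio of the trajectory
between $\Q$ and $\P_{\uxi}$ is $\sum_t \ln (\mathrm{d}f_t/\mathrm{d}\xi_{A_t})(Y_t)$. It differs from $T \Lambda_T(\uxi)$ by a sum of finitely many centered
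random walks with integrable steps, evaluated at times at most $T$. By the strong law of large numbers, the maximum of each walk up to time $T$ is $o(T)$.
Hence, for every $\delta > 0$, the difference is at most $\delta T$ w.h.p. Writing $B_T$ for the event in the statement, we get
\[
\P_{\uxi}\bigl( I_T \neq a^\star(\uxi) \bigr) \geq e^{-T(\gamma+\delta)} \bigl( \Q(B_T) - o(1) \bigr)\,.
\]
If $\Q(B_T)$ does not tend to $0$, this yields $\cE(\uxi) \leq \gamma + \delta$ for all $\delta > 0$, a contradiction.
\end{proof}

\subsection{A matching lower bound in models where the best arm can hide}

In some models, a very good arm finds it hardly more expensive to imitate a given mediocre distribution than to tie with its rivals.

\begin{definition}
\label{def:hide}
A model is \emph{hiding} if for every non-empty finite $F \subset \cD$ and every $\eps \in (0,1)$, there are $\xi,\xi' \in \cD$ and $V \in (0,+\infty)$ such that
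\begin{equation}
\label{eq:hide}
\max_{f \in F} \KL(f,\xi) \leq V\,, \qquad \max_{f \in F} \KL(f,\xi') \leq \eps V\,, \qquad \cL_{1,\eps}(\xi,\xi') \geq (1-\eps) V\,.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:hide}
Exponential and convex models that are not tame are hiding. So is the model of all Gaussian distributions with positive variances.
\end{lemma}

This lemma is proved in Appendix~\ref{app:hide}. The case $\beta = 0$ of the next theorem is the admissibility of static designs. The case
$\beta > 0$ shows that accepting a small relative loss only allows a small relative gain.

\begin{theorem}
\label{th:LB}
Let $K \geq 2$, let $\cD$ be hiding, and let $\beta \in [0,1)$. If a strategy satisfies $\cE \geq (1-\beta)\,\Gamma_u$ on all problems, then
$\cE \leq (1+\beta/\umin)\,\Gamma_u$ on all non-degenerate problems.
\end{theorem}

\begin{proof}
Put $v_a = (1-\beta) u_a + \beta$, so that $v_a \leq (1+\beta/\umin)\,u_a$.

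\emph{Step 1: an oversampled arm is not recommended.} We show that in every environment $\Q$ and for every $\delta > 0$,
\begin{equation}
\label{eq:over}
N_{I_T} \leq (v_{I_T} + \delta)\,T \qquad \text{w.h.p.}
\end{equation}
Apply Definition~\ref{def:hide} to $F = \bigcup_a F_a$ and $\eps = \min\{\umin,\,\delta/(3K)\}$. Let $\uxi^{(c)}$ be the problem with $\xi$ on arm $c$
and $\xi'$ on all other arms. Its best arm is $c$. Since $\cL_{u_c,u_j} = u_c\,\cL_{1,u_j/u_c} \geq u_c\,\cL_{1,\eps}$, we have
\[
\cE\bigl(\uxi^{(c)}\bigr) \geq (1-\beta)\,u_c\,(1-\eps)\,V\,, \qquad \text{while} \qquad \Lambda_T\bigl(\uxi^{(c)}\bigr) \leq V\,(N_c/T + \eps)\,.
\]
Lemma~\ref{lem:com} with $\gamma = V\bigl((1-\beta)u_c - 2\eps\bigr)$ shows that w.h.p., either $I_T = c$ or $N_c/T > (1-\beta) u_c - 3\eps$.
Summing over $c \neq I_T$ gives \eqref{eq:over}.

\emph{Step 2: an environment that switches.} Let $\unu$ be non-degenerate and let $j$ achieve the minimum in \eqref{eq:Gamma}.
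By Lemma~\ref{lem:crit} of Appendix~\ref{app:L}, $\nu_\star$ and $\nu_j$ have tilts with a common expectation $z_j > \max_{c \neq \star} \mu_c$,
whose divergences to $\nu_\star$ and $\nu_j$, weighted by $u_\star$ and $u_j$, add up to $\Gamma_u(\unu)$. Fix $\eta > 0$. By tilting arm $j$ slightly further,
we obtain a problem $\ula$ with best arm $j$, equal to $\unu$ outside of $\{\star,j\}$, and such that
\[
u_\star k_\star + u_j k_j \leq \Gamma_u(\unu) + \eta\,, \qquad \text{where} \quad k_a = \KL(\lambda_a,\nu_a)\,.
\]
As $\cE(\ula) > 0$, we have $I_T = j$ w.h.p.\ under $\P_{\ula}$. By \eqref{eq:over}, also $N_j \leq (v_j+\delta)T$ w.h.p.\ under $\P_{\ula}$.

Let $\Q$ draw $Y_t$ according to $\ula$ if $N_\star(t-1) \leq (v_\star+\delta)T$, and according to $\unu$ otherwise. Up to the switch, $\Q$ coincides with
$\P_{\ula}$. No switch occurs on the event $N_\star \leq (v_\star+\delta)T$. Thus, by \eqref{eq:over} applied to $\Q$,
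\[
\Q(I_T = \star) \leq \P_{\ula}(I_T = \star) + \Q\bigl( I_T = \star \text{ and } N_\star > (v_\star+\delta)T \bigr) \longrightarrow 0\,.
\]
Only the pulls of $\star$ and $j$ made before the switch contribute to $\Lambda_T(\unu)$. There are at most $(v_\star+\delta)T+1$ of the former and,
w.h.p., at most $(v_j+\delta)T$ of the latter. Lemma~\ref{lem:com} then forces
$\cE(\unu) \leq (v_\star+\delta)k_\star + (v_j+\delta)k_j$. We conclude by letting $\delta \to 0$ and then $\eta \to 0$.
\end{proof}

\begin{corollary}
\label{cor:oracle}
Assume that $\cD$ is hiding, or that it contains $\Ber(x)$ for all $x \in (0,1)$. If a strategy satisfies $\cE \geq \alpha \sup_u \Gamma_u$ on all
problems, then $\alpha \leq 1/(K-1)$. Uniform sampling achieves $\alpha = 1/K$.
\end{corollary}

\begin{proof}
Let $\alpha > 0$ and $\eps \in (0,1)$. There are $F = \{f,f'\}$ with $\Ed(f) > \Ed(f')$, and $\xi,\xi',V$, that satisfy \eqref{eq:hide}. In the Bernoulli case, take
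$f = \Ber(2x)$, $f' = \xi' = \Ber(x)$, $\xi = \Ber(1/2)$ and $V = \ln 2$, and use \eqref{eq:L} with $h$ large and then $x$ small.
Proportions in the ratio $1$ for arm $c$ to $\eps$ for each other arm give $\cE(\uxi^{(c)}) \geq \alpha(1-\eps)V/(1+K\eps)$, with $\uxi^{(c)}$ as in Step~1 above.
In the problem $(f,f',\ldots,f')$ we have $I_T = 1$ w.h.p. By Lemma~\ref{lem:com}, $N_c/T \geq \alpha(1-\eps)/(1+K\eps) - 2\eps$ w.h.p.\ for each $c \geq 2$.
Summing and letting $\eps \to 0$ proves the first claim. The second one follows from $\cL_{u_\star,u_j} \leq \cL_{1,1} = K\,\cL_{1/K,1/K}$.
\end{proof}

\subsection{A matching lower bound for two arms}

\begin{theorem}
\label{th:two}
Let $K = 2$, let $u = (1/2,1/2)$, and let $\cD$ be an exponential or a convex model. If $\cE \geq \Gamma_u$ on all problems, then $\cE = \Gamma_u$ on all
non-degenerate problems.
\end{theorem}

\begin{proof}[Proof sketch]
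It suffices to show that the strategy samples evenly when the two expectations are nearly equal. In an exponential model the two variances are then nearly equal too,
and a local argument in the spirit of \citet{WAP24} applies. In $\cP[0,1]$ the variances may differ, and it is tempting to favor the noisier arm.
We rule this out in two steps. Strongly tilted problems force the recommendation to follow the sign of one specific statistic. For this statistic,
an unbalanced allocation decides the outcome whenever the gap is small, and an environment that switches takes advantage of this.
Appendix~\ref{app:two} gives the full proof.
\end{proof}

\subsection{A matching lower bound for charging strategies}

Theorem~\ref{th:charge} rests on two facts, proved in Appendix~\ref{app:charge}. First, on every trajectory, the final proportions of the $g$--charging
strategy are those given by $w$ at the final empirical distributions. This is an exact form of the trackability discussed by \citet{KTH22}.
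Second, moving a small mass far away, as in \citet{BS56}, shows that any strategy with $\cE \geq \Gamma^g$ must also use the proportions $w(\ula)$ on every problem $\ula$ with distinct expectations.

\begin{thebibliography}{99}
\small
\bibitem[Audibert et~al.(2010)]{ABM10} J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In \emph{COLT}, 2010.
\bibitem[Bahadur and Savage(1956)]{BS56} R.R. Bahadur and L.J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem[Barndorff-Nielsen(1978)]{BN78} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem[Barrier et~al.(2023)]{BGS23} A. Barrier, A. Garivier, and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In \emph{ALT}, 2023. arXiv:2210.00895.
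\bibitem[Bechhofer and Kulkarni(1982)]{BK82} R.E. Bechhofer and R.V. Kulkarni. Closed adaptive sequential procedures for selecting the best of $k \geq 2$ Bernoulli populations. In \emph{Statistical Decision Theory and Related Topics III}. Academic Press, 1982.
\bibitem[Carpentier and Locatelli(2016)]{CL16} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In \emph{COLT}, 2016.
\bibitem[Degenne(2023)]{Deg23} R. Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{COLT}, 2023.
\bibitem[Dembo and Zeitouni(1998)]{DZ98} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem[Garivier and Kaufmann(2016)]{GK16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.
\bibitem[Glynn and Juneja(2004)]{GJ04} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In \emph{Winter Simulation Conference}, 2004.
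\bibitem[Goldberger(2026)]{Gol26} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
\bibitem[Imbens et~al.(2025)]{IQW25} G. Imbens, C. Qin, and S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.
\bibitem[Kaufmann et~al.(2016)]{KCG16} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[Khair and Komiyama(2026)]{KK26} M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.
\bibitem[Komiyama et~al.(2022)]{KTH22} J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.
\bibitem[Lai and Robbins(1985)]{LR85} T.L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
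\bibitem[Li and Wan(2026)]{LW26} Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
\bibitem[Qin(2022)]{Qin22} C. Qin. Open problem: optimal best arm identification with fixed budget. In \emph{COLT}, 2022.
\bibitem[Sobel and Weiss(1970)]{SW70} M. Sobel and G.H. Weiss. Play-the-winner sampling for selecting the better of two binomial populations. \emph{Biometrika}, 57, 1970.
\bibitem[Wang et~al.(2024)]{WAP24} P.-A. Wang, K. Ariu, and A. Proutiere. On universally optimal algorithms for A/B testing. In \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section*{Content of the appendices}

\begin{itemize}
\item Appendix~\ref{app:L} collects the properties of $\cL_{p,q}$ and $\Gamma_u$.
\item Appendix~\ref{app:UB} analyzes the curtailed static design (Theorem~\ref{th:UB}).
\item Appendix~\ref{app:models} relates the margin and hiding conditions to tails (Lemmas~\ref{lem:margin} and~\ref{lem:hide}).
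\item Appendix~\ref{app:two} treats two arms (Theorem~\ref{th:two}).
\item Appendix~\ref{app:charge} treats the charging strategies (Theorem~\ref{th:charge}).
\end{itemize}

\section{Properties of $\cL_{p,q}$ and $\Gamma_u$}
\label{app:L}

We use the following standard facts \citep{BN78,DZ98}. The functions $\cL^-_\nu$ and $\cL^+_\nu$ are convex and lower semi-continuous.
The first is non-increasing and vanishes exactly on $[\Ed(\nu),+\infty)$. The second is non-decreasing and vanishes exactly on $(-\infty,\Ed(\nu)]$.
The average $X$ of an $n$--sample of $\nu$ satisfies
\[
\P(X \leq x) \leq e^{-n \cL^-_\nu(x)} \qquad \text{and} \qquad \P(X \geq x) \leq e^{-n \cL^+_\nu(x)}\,,
\]
and these two exponents are exact as $n \to +\infty$ (Cram\'er's theorem). The tilts $\nu^\theta$ increase stochastically with $\theta$.
If $\nu$ is not a Dirac mass, $\theta \mapsto \Ed(\nu^\theta)$ is an increasing diffeomorphism from $\Theta_\nu$ onto $\bigl(m(\nu),M(\nu)\bigr)$.
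Denote its inverse by $\theta_\nu$. On this interval, $\cL^-_\nu + \cL^+_\nu$ has derivative $\theta_\nu$, and its value at $x$ is $\KL\bigl(\nu^{\theta_\nu(x)},\nu\bigr)$.

\paragraph{The equality in \eqref{eq:L}.}
The functions $h \mapsto p\,\phi_\nu(-h/p)$ and $h \mapsto q\,\phi_{\nu'}(h/q)$, restricted to $h \geq 0$, are convex and finite on a common interval $[0,h_0)$.
Their conjugates at $-x$ and at $x$ are $p\,\cL^-_\nu(x)$ and $q\,\cL^+_{\nu'}(x)$. The equality is thus Fenchel's duality theorem.
The concave function maximized in \eqref{eq:L} vanishes at $0$ with slope $\Ed(\nu) - \Ed(\nu')$, which gives the criterion for positivity.

\paragraph{The exponent \eqref{eq:Gamma}.}
Let $X$ and $X'$ be the averages of independent samples of $\nu$ and $\nu'$, of sizes $n \geq ps$ and $n' \geq qs$. By convexity, $n \mapsto n\,\phi_\nu(t/n)$ is
non-increasing for each $t$. Hence, for all $h \geq 0$,
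\begin{equation}
\label{eq:chernoff}
\P(X \leq X') \leq \mathbb{E}\bigl[ e^{hs(X'-X)} \bigr] \leq \exp\Bigl( s \bigl( p\,\phi_\nu(-h/p) + q\,\phi_{\nu'}(h/q) \bigr) \Bigr)\,.
\end{equation}
Thus $\P(X \leq X') \leq e^{-s\,\cL_{p,q}(\nu,\nu')}$, and the static design has an exponent of at least $\Gamma_u$. The reverse inequality follows from
$\P(X \leq X') \geq \P(X \leq x)\,\P(X' \geq x)$ and Cram\'er's theorem.

\medskip
We write $\cL^{\pm}_a$ for $\cL^{\pm}_{\nu_a}$, and call an arm \emph{critical} if it achieves the minimum in \eqref{eq:Gamma}.

\begin{lemma}
\label{lem:crit}
Let $\unu$ be non-degenerate and let $j$ be critical. Then $\Gamma_u(\unu) < +\infty$, and $u_\star \cL^-_\star + u_j \cL^+_j$ has a unique minimizer $z_j$, with
$\max_{c \neq \star} \mu_c < z_j < \mu_\star$. There is $h_j > 0$ such that the tilts $\nu_\star^{-h_j/u_\star}$ and $\nu_j^{h_j/u_j}$ both have expectation $z_j$.
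It achieves the supremum in \eqref{eq:L}, and
\[
\Gamma_u(\unu) = u_\star \, \KL\bigl(\nu_\star^{-h_j/u_\star},\nu_\star\bigr) + u_j \, \KL\bigl(\nu_j^{h_j/u_j},\nu_j\bigr)\,.
\]
\end{lemma}

\begin{proof}
The term of arm $c$ in \eqref{eq:Gamma} is finite if $M(\nu_c) > m(\nu_\star)$ and infinite if $M(\nu_c) < m(\nu_\star)$. So $\Gamma_u(\unu)$ is finite and $M(\nu_j) > m(\nu_\star)$.
The open interval with ends $\max\{\mu_j,m(\nu_\star)\}$ and $\min\{\mu_\star,M(\nu_j)\}$ is then non-empty. On it, the convex function
$u_\star \cL^-_\star + u_j \cL^+_j$ has the increasing derivative $u_\star \theta_{\nu_\star} + u_j \theta_{\nu_j}$. This derivative is negative near the left end:
there, either $\theta_{\nu_\star} \to -\infty$, or $\theta_{\nu_j} \to 0$ while $\theta_{\nu_\star}$ has a negative limit. Symmetrically, it is positive near the right end.
Its zero $z_j$ is the unique minimizer, and $h_j = u_j \theta_{\nu_j}(z_j) = -u_\star \theta_{\nu_\star}(z_j)$ has the stated properties.
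Finally, if $\mu_c \geq z_j$ for some $c \neq \star$, then
$\cL_{u_\star,u_c}(\nu_\star,\nu_c) \leq u_\star \cL^-_\star(z_j) < \Gamma_u(\unu)$, which is impossible.
\end{proof}

\section{Analysis of the curtailed static design (Theorem~\ref{th:UB})}
\label{app:UB}

We generate the rewards of all arms in advance, so that $X_a(s)$ is defined for all $a$ and $s$. Fix $\unu$ and write $\Gamma = \Gamma_u(\unu)$.

\paragraph{Step 1: the number of rounds.}
Completing $s$ rounds takes at most $s+K$ pulls, so that $T - K \leq S \leq T/\umin$. If an arm $c$ is dropped by round $s_0$, completing $s \geq s_0$ rounds takes at most
$u_c s_0 + (1-u_c)s + K$ pulls. Hence, for fixed $i$ and large $T$,
\begin{equation}
\label{eq:gain}
\text{a drop by round } \lceil r_i T \rceil \text{ implies } \quad S \geq (1+\eps_i)\,T\,, \qquad \text{where } \eps_i = \umin(1-r_i)/2\,.
\end{equation}

\paragraph{Step 2: the best arm is dropped.}
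This event is contained in the union of the $O(T^2)$ events
\[
\bigl\{ X_\star(s) \leq y_i, \ X_j(s) \geq x_i, \ X_k(s) \geq x_i \bigr\}\,,
\]
where $i \leq T$, $\ r_i T \leq s \leq T/\umin$, and $j,k$ are distinct suboptimal arms. By independence, each has probability at most $e^{-sA}$, where
\[
A = u_\star \cL^-_\star(y_i) + u_j \cL^+_j(x_i) + u_k \cL^+_k(x_i)\,.
\]
Averaging \eqref{eq:margin} for the pairs $(\nu_\star,\nu_j)$ and $(\nu_\star,\nu_k)$ gives $A \geq \Gamma/r_i^2 \geq \Gamma\,T^2/s^2$. As $y_i < x_i$, we also have
\[
A \geq \Gamma' := \min_{j,k} \, \min_{x} \bigl\{ u_\star \cL^-_\star(x) + u_j \cL^+_j(x) + u_k \cL^+_k(x) \bigr\} \geq \Gamma\,.
\]
The inner minimum exists by lower semi-continuity, since $x$ may be restricted to $[\min_a \mu_a, \, \mu_\star]$. The two bounds on $A$ give $sA \geq T \sqrt{\Gamma\,\Gamma'}$.
The event that the best arm is dropped thus has an exponent of at least $\sqrt{\Gamma\,\Gamma'} \geq \Gamma$.

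If $\unu$ is non-degenerate, then $\Gamma' > \Gamma$. Indeed, equality at some $(j,k,x)$ would make $j$ critical, with $x = z_j$ and $\cL^+_k(z_j) = 0$.
This contradicts $\mu_k < z_j$.

\paragraph{Step 3: the best arm loses the final comparison.}
This requires $X_\star(S) \leq X_j(S)$ for some $j \neq \star$. By \eqref{eq:chernoff} and a union bound over the values $s \geq T-K$ of $S$, this event has an exponent of at least
$\cL_{u_\star,u_j}(\nu_\star,\nu_j) \geq \Gamma$. This proves $\cE(\unu) \geq \Gamma$ for all problems.

It remains to make the last bound strict when $\unu$ is non-degenerate and $j$ is critical. Since $K \geq 3$, there is an arm $c \notin \{\star,j\}$.
By Lemma~\ref{lem:crit}, there is $i$ with $\mu_c < y_i < x_i < z_j$. Let $s_0 = \lceil r_i T \rceil$ and
\[
\cG = \bigl\{ X_c(s_0) \leq y_i, \ X_\star(s_0) \geq x_i, \ X_j(s_0) \geq x_i \bigr\}\,.
\]
For large $T$ we have $i \leq T$ and $s_0 \leq T-K$, so that on $\cG$ some arm is dropped by round $s_0$. By \eqref{eq:gain} and \eqref{eq:chernoff}, the event
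$\{X_\star(S) \leq X_j(S)\} \cap \cG$ has an exponent of at least $(1+\eps_i)\,\Gamma$.

To handle the complement $\cG^c$, fix $s \geq T-K$. Let $\P_s$ have a density proportional to $e^{h_j s (X_j(s) - X_\star(s))}$ with respect to $\P_{\unu}$. By \eqref{eq:chernoff} and the choice of $h_j$,
the normalizing constant is at most $e^{-s\Gamma}$. Therefore,
\[
\P_{\unu}\bigl( \{X_\star(s) \leq X_j(s)\} \cap \cG^c \bigr) \leq e^{-s\Gamma} \, \P_s(\cG^c)\,.
\]
Under $\P_s$, the rewards on which $\cG$ depends are independent. Those of arm $c$ have law $\nu_c$. Those of arms $\star$ and $j$ are tilted by $-h_j s/n_\star(s)$ and $h_j s/n_j(s)$.
These parameters converge to $-h_j/u_\star$ and $h_j/u_j$, which give the expectation $z_j > x_i$. For large $T$ they thus exceed fixed parameters whose tilts have expectations above $x_i$.
Stochastic ordering and the Chernoff bound give $\P_s(\cG^c) \leq 3 e^{-\kappa T}$, for some $\kappa > 0$ that depends neither on $s$ nor on $T$.
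After a union bound over $s$, the event $\{X_\star(S) \leq X_j(S)\} \cap \cG^c$ has an exponent of at least $\Gamma + \kappa$.

The error event is now covered by finitely many events with exponents larger than $\Gamma$. Hence $\cE(\unu) > \Gamma$. \qed

\section{From tails to the margin and hiding conditions}
\label{app:models}

For an exponential model, we translate the rewards so that the distribution $\nu$ of Definition~\ref{def:tame} is centered. Then $\psi = \phi_\nu$. Writing $\theta_x$ for $\theta_\nu(x)$, we have
\begin{align}
\label{eq:KLexp}
\KL\bigl(\nu^{\theta_x},\nu^\theta\bigr) & = \psi(\theta) - \theta x + \bigl( \theta_x x - \psi(\theta_x) \bigr)\,, \\
\label{eq:Lexp}
\cL_{p,q}\bigl(\nu^\theta,\nu^{\theta'}\bigr) & = p\,\psi(\theta) + q\,\psi(\theta') - (p+q)\,\psi\Bigl( \frac{p\theta+q\theta'}{p+q} \Bigr) \qquad \text{for } \theta' \leq \theta\,.
\end{align}
The quantity \eqref{eq:KLexp} equals $\cL^-_{\nu^\theta}(x)$ if $\theta \geq \theta_x$, and $\cL^+_{\nu^\theta}(x)$ if $\theta \leq \theta_x$. Formula~\eqref{eq:Lexp} follows from the supremum in \eqref{eq:L},
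which by convexity is achieved when $\theta - h/p = \theta' + h/q$. Let $\theta_+ = \sup \Theta_\nu$. When $M(\nu) = +\infty$,
\begin{equation}
\label{eq:super}
\psi(\theta)/\theta \longrightarrow +\infty \qquad \text{as } \theta \uparrow \theta_+\,.
\end{equation}
For finite $\theta_+$, this follows from Fatou's lemma, as $\Theta_\nu$ is open.

\subsection{Tame exponential models leave a margin (Lemma~\ref{lem:margin})}
\label{app:margin}

By the first claim of the lemma, we may assume that $M(\nu) = +\infty$. Iterating \eqref{eq:doubling} shows that for every $\kappa > 0$,
\begin{equation}
\label{eq:iter}
\liminf_{\theta \to +\infty} \, \min\bigl\{ \psi(\kappa\theta), \psi(-\kappa\theta) \bigr\} \big/ \psi(\theta) > 0\,.
\end{equation}
Fix $p,q$ and $y < x$, and let $\kappa = p/(2q)$. For a pair $(\nu^\theta,\nu^{\theta'})$, put $A = \cL^-_{\nu^\theta}(y)$ and $B = \cL^+_{\nu^{\theta'}}(x)$.
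For any fixed $\theta_0$, the pairs with $\theta \leq \theta_0$ are covered by \eqref{eq:bounded}. We may thus take $\theta$ large. Then
$A = \psi(\theta) + O(\theta) \sim \psi(\theta)$, by \eqref{eq:KLexp} and \eqref{eq:super}. Below, $c_1, c_2 > 0$ and the $O(\theta)$ terms do not depend on $\theta'$.

\emph{Case 1: $\theta' \geq -\kappa\theta$.} Replacing $\theta'$ by $\min\{\theta',\theta_x\}$ leaves $B$ unchanged and does not decrease $\cL_{p,q}$. So we may assume $-\kappa\theta \leq \theta' \leq \theta_x$,
and then $\psi(\theta') = B + O(\theta)$. As $p\theta + q\theta' \geq p\theta/2$, \eqref{eq:Lexp} and \eqref{eq:iter} give
\[
\cL_{p,q}\bigl(\nu^\theta,\nu^{\theta'}\bigr) \leq pA + qB - 2c_1 \psi(\theta) + O(\theta) \leq (p-c_1)A + qB\,.
\]

\emph{Case 2: $\theta' < -\kappa\theta$.} Here $B \geq \cL^+_{\nu^{-\kappa\theta}}(x) = \psi(-\kappa\theta) + O(\theta) \geq c_2 A$, by \eqref{eq:iter}. Using the point $x$ in the minimum in \eqref{eq:L},
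\[
\cL_{p,q}\bigl(\nu^\theta,\nu^{\theta'}\bigr) \leq pA + qB \leq (p - qc_2/2)\,A + (3q/2)\,B\,.
\]
In both cases the bound is at most $\rho\,(pA+2qB)$ for a constant $\rho < 1$. \qed

\subsection{The other models are hiding (Lemma~\ref{lem:hide})}
\label{app:hide}

Fix $F$ and $\eps$. In each case we exhibit a sequence of triples $(\xi,\xi',V)$ with $\max_F \KL(f,\xi) \leq V$, $\ \max_F \KL(f,\xi') = o(V)$ and
$\cL_{1,\eps}(\xi,\xi') \geq (1-o(1))\,V$. This implies \eqref{eq:hide}.

\paragraph{Exponential models.}
If $M(\nu)$ were finite, we would have $\psi(2\theta) \leq 2\theta M(\nu)$ and, by convexity, $\psi(\pm\theta) \geq \theta\,\psi(\pm 1) > 0$ for $\theta \geq 1$. The model would be tame.
So $M(\nu) = +\infty$ and \eqref{eq:super} holds. By \eqref{eq:KLexp}, $\KL(f,\nu^\theta) = \psi(\theta) + O(1+|\theta|)$ for $f \in F$. We take $\xi = \nu^\theta$ along a sequence $\theta \uparrow \theta_+$, and
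$V = \max_F \KL(f,\xi) \sim \psi(\theta)$.

Suppose first that $\psi\bigl(\theta/(1+\eps)\bigr) = o\bigl(\psi(\theta)\bigr)$ along some sequence $\theta \uparrow \theta_+$. This is always the case when $\theta_+$ is finite. Then $\xi' = \nu$ works, because by \eqref{eq:Lexp},
\[
\cL_{1,\eps}(\nu^\theta,\nu) = \psi(\theta) - (1+\eps)\,\psi\bigl(\theta/(1+\eps)\bigr) \sim \psi(\theta)\,.
\]
Otherwise $\theta_+ = +\infty$ and, by iteration, $\psi(\kappa t) = O\bigl(\psi(t)\bigr)$ as $t \to +\infty$, for every $\kappa > 0$. As \eqref{eq:doubling} fails, there is a sequence $t \to +\infty$ along which
$\psi(-t) = o\bigl(\psi(2t)\bigr)$, and hence $\psi(-t) = o\bigl(\psi(\eps t)\bigr)$. Take $\theta = \eps t$ and $\xi' = \nu^{-t}$. Then $\KL(f,\xi') = \psi(-t) + O(t) = o(V)$, and \eqref{eq:Lexp} gives
$\cL_{1,\eps}(\xi,\xi') = \psi(\eps t) + \eps\,\psi(-t) \geq \psi(\theta)$.

\paragraph{Convex models.}
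We first show that $\inf_{\zeta \in \cD} \phi_\zeta(-h) = -\infty$ for all small $h > 0$. For $\chi \in \cD$, we have $\phi_{\chi^t}(-h) = \phi_\chi(t-h) - \phi_\chi(t)$.
If some $\chi$ has a finite $\sup \Theta_\chi$, this tends to $-\infty$ as $t \uparrow \sup \Theta_\chi$, for any $h \in (0,\sup \Theta_\chi)$.
Otherwise, by convexity it is at most $-h\,\Ed(\chi^{t-h})$, which tends to $-h M(\chi)$ as $t \to +\infty$; and $\sup_\chi M(\chi) = +\infty$ as the model is not tame.

Let $\xi'$ be the uniform mixture of the elements of $F$, so that $\KL(f,\xi') \leq \ln |F|$. Fix a small $h$ as above, with $-h$ and $h/\eps$ in $\Theta_{\xi'}$. For $r > 0$, choose $\zeta \in \cD$ with
$\phi_\zeta(-h) \leq -r$, and let
\[
\xi = e^{-r} \xi' + (1-e^{-r})\,\zeta \qquad \text{and} \qquad V = r + \ln|F|\,.
\]
Then $\mathrm{d}f/\mathrm{d}\xi \leq e^V$, so that $\KL(f,\xi) \leq V$. By \eqref{eq:L}, as $r \to +\infty$,
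\[
\cL_{1,\eps}(\xi,\xi') \geq -\phi_\xi(-h) - \eps\,\phi_{\xi'}(h/\eps) \geq r - \ln\bigl(1+e^{\phi_{\xi'}(-h)}\bigr) - \eps\,\phi_{\xi'}(h/\eps) = V - O(1)\,.
\]

\paragraph{Gaussian distributions with unknown variances.}
Take $\xi' = \cN(0,1)$ and $\xi = \cN(r,r)$, with expectation and variance $r \to +\infty$. Then $V = \max_F \KL(f,\xi) = r/2 + O(\ln r)$, while
$\cL_{1,\eps}(\xi,\xi') = r^2/\bigl(2(r+1/\eps)\bigr) = r/2 - O(1)$. \qed

\section{Two arms (Theorem~\ref{th:two})}
\label{app:two}

Write $\Gamma = \Gamma_u$, and let $\unu$ be non-degenerate with best arm $2$. For $z$ strictly between $\max_a m(\nu_a)$ and $\min_a M(\nu_a)$, let $\lambda_a$ be the tilt of $\nu_a$ with expectation $z$,
and let $\sigma_a^2 > 0$ be its variance. For small $\delta > 0$, let $\ula' = (\lambda'_1,\lambda'_2)$, where $\lambda'_1$ is the tilt of $\nu_1$ with expectation $z+\delta$ and $\lambda'_2 = \lambda_2$.
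Under $\P_{\ula'}$, we have $I_T = 1$ w.h.p. We prove below that for all $z$ but at most one, for all $\eta \in (0,1/2)$ and all small enough $\delta$,
\begin{equation}
\label{eq:balanced}
\P_{\ula'}\bigl( N_a \geq (1/2+\eta)\,T \bigr) \longrightarrow 0 \qquad \text{for } a = 1,2\,.
\end{equation}
Lemma~\ref{lem:com} then gives $\cE(\unu) \leq (1/2+\eta)\bigl( \KL(\lambda'_1,\nu_1) + \KL(\lambda'_2,\nu_2) \bigr)$. We let $\delta \to 0$, then $\eta \to 0$, and then let $z$ tend to the level $z_1$ of Lemma~\ref{lem:crit}.
This yields $\cE(\unu) \leq \Gamma(\unu)$, as required.

\subsection{Proof of \eqref{eq:balanced} for exponential models}

Here $\lambda_1 = \lambda_2 = \lambda$, with variance $\sigma^2$. Let $\alpha = 1/2+\eta$ if $a = 1$, and $\alpha = 1/2-\eta$ if $a = 2$. The problem
$\uxi = \bigl( \lambda^{-(1-\alpha)h}, \lambda^{\alpha h} \bigr)$ has best arm $2$, and $\Gamma(\uxi) = \sigma^2h^2/8 + o(h^2)$ as $h \downarrow 0$, by \eqref{eq:Lexp}. In the environment $\P_{\ula'}$, with $w = N_1/T$,
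\[
\Lambda_T(\uxi) = \frac{\sigma^2h^2}{2} \bigl( w(1-\alpha)^2 + (1-w)\alpha^2 \bigr) + o(h^2) + O(\delta)\,,
\]
uniformly in $w$. When $N_a \geq (1/2+\eta)T$, the bracket is at most its value at $w = \alpha$, which is $\alpha(1-\alpha) = 1/4 - \eta^2$. Choose $h$ small and then $\delta$ small.
On this event, $\Lambda_T(\uxi)$ is then below a constant $\gamma < \Gamma(\uxi)$. As $I_T = 1$ w.h.p., Lemma~\ref{lem:com} gives \eqref{eq:balanced}. \qed

\subsection{Proof of \eqref{eq:balanced} for convex models}

If $\sup_{\nu \in \cD} M(\nu) = +\infty$, Theorem~\ref{th:two} follows from Theorem~\ref{th:LB} and Lemma~\ref{lem:hide}. The case $\inf_{\nu \in \cD} m(\nu) = -\infty$ reduces to this one: with two arms, changing the sign of the rewards
and recommending the other arm preserves $\cE$, $\Gamma$ and non-degeneracy. We may thus assume that all supports are compact.

Let $\chi = (\nu_1+\nu_2)/2 \in \cD$. After an increasing affine change of the rewards, $m(\chi) = -1$ and $M(\chi) = 1$. The excluded value of $z$ is $0$.

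\paragraph{Step 1: the recommendation is forced.}
Consider an environment $\Q$ that only uses tilts of $\nu_1$ and $\nu_2$, and let
\[
Z_T = \frac{1}{T} \sum_{t : A_t = 1} \Ed(f_t) - \frac{1}{T} \sum_{t : A_t = 2} \Ed(f_t)\,.
\]
We claim that for every $\kappa > 0$,
\begin{equation}
\label{eq:forced}
\Q( Z_T \geq \kappa \text{ and } I_T = 2 ) \to 0 \qquad \text{and} \qquad \Q( Z_T \leq -\kappa \text{ and } I_T = 1 ) \to 0\,.
\end{equation}
The problem $\uxi = (\chi^\theta,\chi^{-\theta})$, with $\theta > 0$, has best arm $1$. Taking $h = \theta/2$ in \eqref{eq:L}, we get
\[
\Gamma(\uxi) \geq \bigl( \phi_\chi(\theta) + \phi_\chi(-\theta) \bigr)/2 = \theta - o(\theta) \qquad \text{as } \theta \to +\infty\,.
\]
The finitely many distributions $f$ used by $\Q$ have bounded densities with respect to $\chi$, so that $\KL(f,\chi) \leq C$ for some constant $C$. Hence
\[
\KL(f,\chi^{\pm\theta}) = \KL(f,\chi) \mp \theta\,\Ed(f) + \phi_\chi(\pm\theta) \leq C + \theta\bigl( 1 \mp \Ed(f) \bigr)\,,
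\]
and $\Lambda_T(\uxi) \leq C + \theta(1-Z_T)$. For large $\theta$ we have $C + \theta(1-\kappa) < \Gamma(\uxi)$, and Lemma~\ref{lem:com} gives the first half of \eqref{eq:forced}. The second half is symmetric.

\paragraph{Step 2: an imbalance can be exploited.}
Fix $z \neq 0$, $\eta$ and $a$, and let $b$ be the other arm. Let $c = a$ if $z > 0$, and $c = b$ if $z < 0$. Now let $\uxi$ be obtained from $(\lambda_1,\lambda_2)$ by tilting arm $c$ by $-\theta$ and the other arm by $\theta$,
for a small $\theta > 0$. Thus $c \neq a^\star(\uxi)$. Put $k_i = \KL(\lambda_i,\xi_i) = \sigma_i^2\theta^2/2 + o(\theta^2)$. Taking $h = \theta/2$ in \eqref{eq:L} gives $\Gamma(\uxi) \geq (k_a+k_b)/2$.

Choose $\eta' \in (0,\eta)$ with $\eta'\sigma_a^2 < \eta\,\sigma_b^2$. Then take $\theta$ small, and then $\delta$ small, so that the four expectations in $\uxi$ and $\ula'$ lie within $\eta'|z|$ of $z$, and so that
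\[
\gamma := (1/2+\eta')\,\KL(\lambda'_a,\xi_a) + (1/2-\eta)\,\KL(\lambda'_b,\xi_b) < (k_a+k_b)/2 \leq \Gamma(\uxi)\,.
\]
Let $\tau$ be the first step at which $N_a(t) \geq (1/2+\eta')T$. Let $\Q$ follow $\ula'$ up to step $\tau$ included, and $\uxi$ afterwards. The event
$\cG = \{ \tau \leq T \text{ and } N_b(\tau) \leq (1/2-\eta)T \}$ is determined before the switch. Therefore,
\[
\Q(\cG) = \P_{\ula'}(\cG) \geq \P_{\ula'}\bigl( N_a \geq (1/2+\eta)\,T \bigr)\,.
\]
On $\cG$, we have $\Lambda_T(\uxi) \leq \gamma + O(1/T)$ and $N_a - N_b \geq 2\eta' T$. Moreover, $Z_T$ lies within $\eta'|z|$ of $z(N_1-N_2)/T$. So, on $\cG$, we have $Z_T \geq \eta'|z|$ if $c = 1$, and $Z_T \leq -\eta'|z|$ if $c = 2$.
By \eqref{eq:forced}, $\Q(\cG \cap \{I_T \neq c\}) \to 0$. By Lemma~\ref{lem:com}, $\Q(\cG \cap \{I_T = c\}) \to 0$. Hence $\Q(\cG) \to 0$, which proves \eqref{eq:balanced}. \qed

\section{Charging strategies (Theorem~\ref{th:charge})}
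\label{app:charge}

These strategies are relatives of play-the-winner sampling \citep{SW70}, which keeps the numbers of failures of Bernoulli arms level. Note that $w_a \geq 1/(KG)$, so that $\Gamma^g > 0$ on all problems.
We call \emph{feasible} the tuples $\ula$ over which the infimum in \eqref{eq:Gammag} is taken, and we call \emph{cost} the sum being minimized.

\paragraph{Step 1: the $g$--charging strategy satisfies $\cE \geq \Gamma^g$ on all problems.}
At all times, the total charges of two arms differ by at most $G$. The total charge of arm $a$ is $N_a \int g \,\mathrm{d}\widehat{\nu}_a$, where $\widehat{\nu}_a$ is the empirical distribution of its rewards.
Hence $N_a/T = w_a(\widehat{\nu}_1,\ldots,\widehat{\nu}_K) + O(1/T)$, uniformly over trajectories.

The vector $(N_a)_a$ takes polynomially many values. Let $n(T)$ be the one with the largest contribution to the probability of error. Consider a sequence of budgets that achieves the lower limit defining $\cE(\unu)$ and along which $n(T)/T$ converges, to $v$ say.
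Fix $\delta \in \bigl(0,1/(KG)\bigr)$. For large $T$, an error with counts $n(T)$ implies that the empirical distributions of the first $n_a(T)$ rewards of the arms belong to
\[
C_\delta = \bigl\{ \ula \text{ feasible} : \ \lambda_a \text{ is carried by the support of } \nu_a \text{ and } |w_a(\ula) - v_a| \leq \delta, \text{ for all } a \bigr\}\,.
\]
This set is weakly closed, because the supports are compact and $g$ is continuous. By Sanov's theorem for $K$ independent samples \citep{DZ98},
\[
\cE(\unu) \geq \inf_{\ula \in C_\delta} \sum_a v_a\,\KL(\lambda_a,\nu_a) \geq (1-KG\delta)\,\Gamma^g(\unu)\,.
\]
It remains to let $\delta \to 0$.

\paragraph{Step 2: any strategy with $\cE \geq \Gamma^g$ uses the proportions $w$.}
Fix a problem $\ula$ with pairwise distinct expectations, an arm $c$, and a small $\eps > 0$. Let $\uxi$ be equal to $\ula$ except on arm $c$, where $\xi_c$ is the mixture of $\lambda_c$, with weight $1-\eps$, and of a Dirac mass at a remote point, with weight $\eps$.
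This point is $R$ if $c \neq a^\star(\ula)$, and $-R$ otherwise. For large $R$, the problem $\uxi$ has a unique best arm, which differs from $a^\star(\ula)$, and
$\KL(\lambda_c,\xi_c) = \ell := -\ln(1-\eps)$.

Let $\ula'$ be feasible for $\uxi$, with a cost of at most $\ell$. Then $\KL(\lambda'_a,\xi_a) \leq KG\ell$ for all $a$. By Pinsker's inequality, $\lambda'_a$ is within $O(\sqrt{\eps})$ of $\lambda_a$ in total variation, uniformly in $R$. This has two consequences.
First, $w_c(\ula') \geq w_c(\ula) - O(\sqrt{\eps})$. Second, for small $\eps$, the arms other than $c$ are in the same order in $\ula'$ as in $\ula$, as their supports lie in a fixed compact set.
Feasibility must then come from arm $c$, and forces $\lambda'_c$ to put a mass $O(1/R)$ on the remote point. By the data-processing inequality, $\KL(\lambda'_c,\xi_c) \geq \ell - o(1)$ as $R \to +\infty$. We have shown that
\[
\liminf_{R \to +\infty} \Gamma^g(\uxi) \geq \bigl( w_c(\ula) - O(\sqrt{\eps}) \bigr)\,\ell\,.
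\]
Under $\P_{\ula}$, we have $\Lambda_T(\uxi) = \ell N_c/T$, and $I_T = a^\star(\ula) \neq a^\star(\uxi)$ w.h.p. Taking $\eps$ small and then $R$ large, Lemma~\ref{lem:com} gives $N_c/T \geq w_c(\ula) - \delta$ w.h.p., for every $\delta > 0$.
This holds for all $c$, and both vectors sum to $1$. Hence $N_c/T \to w_c(\ula)$ in probability under $\P_{\ula}$.

\paragraph{Step 3: conclusion.}
Consider any strategy with $\cE \geq \Gamma^g$ on all problems, and a non-degenerate $\unu$. By Step~2 and Lemma~\ref{lem:com}, $\cE(\unu)$ is at most the cost of any feasible $\ula$ with pairwise distinct expectations.

Now let $\ula$ be any feasible tuple of finite cost, with $\Ed(\lambda_j) \geq \Ed(\lambda_\star)$. Then $M(\nu_j) \geq m(\nu_\star)$, and this inequality is strict by non-degeneracy.
So there is a tuple $\ula^\circ$ of tilts of the $\nu_a$ with $\Ed(\lambda^\circ_j) > \Ed(\lambda^\circ_\star)$. For $t \in (0,1)$, the tuple $(1-t)\ula + t\ula^\circ$ satisfies the same strict inequality and contains no Dirac mass.
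Arbitrarily small tilts make its expectations pairwise distinct, with an arbitrarily small effect on its cost. As $t \to 0$, the upper limit of this cost is at most the cost of $\ula$, by continuity of $w$ and convexity of $\KL$.
Therefore $\cE(\unu) \leq \Gamma^g(\unu)$.

By Step~1, this applies to the $g$--charging strategy and to every strategy that is at least as good on all problems. All of them have the exponent $\Gamma^g(\unu)$ on every non-degenerate $\unu$, which proves Theorem~\ref{th:charge}. \qed

\end{document}
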